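# Quasi-Newton algorithms with a Majorize-Minimize line search can jam at an entropy barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Majorize-Minimize (MM) line search of Chouzenoux, Moussaoui and Idier provides closed-form stepsizes for criteria with a barrier term. Its convergence theory requires the initial level set to stay away from the boundary, which an entropy barrier does not guarantee. We show that this requirement cannot be dropped for quasi-Newton directions. For every fixed number $J$ of MM subiterations, there are starting points from which BFGS, applied to $u\log u+v^2/2$, converges to a boundary point far from the minimizer. Scaled limited memory BFGS fails likewise for every memory length, on a criterion that is strongly convex on its level sets. Its nonbarrier part is quadratic for memory one, and piecewise quadratic, depending on $J$ and on the memory, otherwise. On a convex criterion with a Huber term, all these algorithms fail from an open set of starting points, even if the subiterations continue until the strong Wolfe conditions hold. Exact arithmetic is assumed throughout.

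## 1 Introduction

We consider the minimization of

$$F(x)=P(x)+\sum_i\psi_i(a_i^Tx+\rho_i),\tag{1}$$

where $P$ has a Lipschitz gradient and the derivative of each $\psi_i$ is unbounded at zero. For such criteria, Chouzenoux, Moussaoui and Idier [1] compute the stepsize of a descent algorithm by minimizing $J$ successive log-quadratic majorants. Their analysis rests on their Assumption 1: $\nabla F$ is Lipschitz on a bounded neighborhood of the initial level set. The entropy $\psi(u)=u\log u$ is finite at zero, so the level set may reach the boundary and violate this assumption. They leave open whether it can be weakened [1, §7.2]. They also note that they could not establish the Wolfe curvature condition [1, §5.3].

BFGS and its limited memory version (L-BFGS) are among the algorithms named in [1]. Both converge on smooth strongly convex criteria under standard line search conditions [2,3,4]. Counterexamples for BFGS are known with nonconvex functions [5,6,7] and, by recent work of Xie [8], with convex functions that have kinks. The DFP update can fail on a specially constructed smooth strongly convex function [9]. The example closest in form to ours is due to Asl and Overton [10]: scaled L-BFGS with memory one fails on the sum of an absolute value and a linear function of the other coordinates. We borrow this separation into a singular and a regular coordinate.

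In this paper we show that, for BFGS and L-BFGS with the MM line search, Assumption 1 cannot be replaced by boundedness of the level set, even under strong convexity on that set. Our main example, $u\log u+v^2/2$, is analytic on its domain and is not fitted to the trajectory. No statement of [1] is contradicted, and we do not address directions whose scaling matrices have a positive bounded spectrum.

The setting is fixed in §2, and §3 reduces one iteration to scalar formulas. The counterexamples are given in §4.

## 2 Preliminaries

### 2.1 Criteria and line search

All our criteria read

$$F(u,v)=u\log u+cu+f(v),\qquad u>0,\tag{2}$$

with $f$ convex and coercive, and $f'$ Lipschitz. We write $-\nabla F=(L,p)$, so that

$$L=-\log u-1-c,\qquad p=-f'(v).$$

The part $P=cu+f(v)$ is majorized using a constant positive diagonal matrix $M$ with $M_{22}\ge\operatorname{Lip}f'$. Assumptions 4 and 5 and condition (30) of [1] then hold.

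The point returned by the line search does not depend on the length of the direction. Take a descent direction $d=(\delta,1)$ with $\delta\neq0$, and let $m=d^TMd$. At a subiterate $(u,v)$, the majorant of [1, §4], as a function of the increment $a\ge0$, is

$$F(u,v)-(p+L\delta)a+\frac{ma^2}{2}+\begin{cases}\delta^2a^2/(2u),&\delta>0,\\ \delta a-u\log(1+\delta a/u),&\delta<0.\end{cases}$$

Its minimizer $a$ and the next abscissa $u'=u+\delta a$ satisfy

$$\frac{\max(u,u')}{\min(u,u')}=1+\frac{p+L\delta-ma}{|\delta|}.\tag{3}$$

We call $p+L\delta$ the *descent rate*. By convexity, it decreases at each subiteration. The decrease is at most $ma+|\delta\log(u'/u)|$, so the rate stays positive by (3). In particular, $v$ increases along the subiterates.

### 2.2 Quasi-Newton directions

Let $g_k=\nabla F(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$\mathcal U_k(H)=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.$$

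The direction is $d_k=-H_kg_k$, with $H_0=I$. BFGS takes $H_{k+1}=\mathcal U_k(H_k)$. L-BFGS with memory $\nu\ge1$ forms $H_{k+1}$ by applying $\mathcal U_j$, for $j=\max(0,k-\nu+1),\dots,k$ in this order, to $\gamma_kI$, where $\gamma_k=s_k^Ty_k/\|y_k\|^2$.

Known results settle the case where Assumption 1 holds.

**Property 1.** *If $f$ is strongly convex and $\{F\le F(x_0)\}$ is a compact subset of $\{u>0\}$, then BFGS and L-BFGS with $J$ subiterations converge to the minimizer.*

*Proof.* Let $\theta_k$ be the angle between $d_k$ and $-g_k$. By [1, Property 7], $\sum\|g_k\|^2\cos^2\theta_k<\infty$. The ratios $s_k^Ty_k/\|s_k\|^2$ and $s_k^Ty_k/\|y_k\|^2$ are bounded away from zero. Under this condition, $\cos\theta_k$ is bounded away from zero along a subsequence, by [3, Th. 2.1] for BFGS and [4] for L-BFGS. Hence $\liminf\|g_k\|=0$, and monotonicity and strong convexity give the result. ∎

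For $u\log u+v^2/2$, this covers every starting point with $F(x_0)<0$.

## 3 Properties of one iteration

Every step below has the form

$$s_k=\Delta_k(\delta_k,1),\qquad y_k=\Delta_k(b_k\delta_k,Q_k),\qquad \Delta_k>0,\quad\delta_k\ne0,$$

where $b_k$ and $Q_k$ are the mean curvatures of $u\log u$ and $f$ over the step. The step is *approaching* if $\delta_k<0$ and *receding* if $\delta_k>0$. Define

$$X_k=\max(u_k,u_{k+1}),\qquad z_k=b_k\delta_k^2,\qquad N_k=Q_k+z_k,\qquad t_k=\frac{\delta_{k+1}}{\delta_k},$$

$$\varphi_k=\frac{p_{k+1}-Q_kL_{k+1}/(b_k\delta_k)}{p_{k+1}+L_{k+1}\delta_k}.$$

Note that $b_k\ge1/X_k$. Constants in $O(\cdot)$ may depend on $J$.

### 3.1 The stepsize

**Lemma 1.** *Suppose that $1\le p_k\le2$, $m\le10$ and $|\delta_k|\le1/3$. Put $U=u_k$ for an approaching step and $U=u_k\delta_k^{-J}$ for a receding one. If*

$$\eta_k=\big(|L_k|+\log(1/|\delta_k|)\big)\big(|\delta_k|+U/|\delta_k|\big)$$

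*is small enough, then $\Delta_k=O(\eta_k)$, $\varphi_k=1+O(\eta_k)$ and*

$$\frac{X_k}{\min(u_k,u_{k+1})}=\Big(\frac{p_k}{|\delta_k|}\Big)^J(1+O(\eta_k)),\qquad b_k=\frac{J\log(p_k/|\delta_k|)}{X_k}(1+O(\eta_k)).\tag{4}$$

*Proof.* The descent rate is at most 3, so each ratio in (3) is at most $4/|\delta_k|$. Hence $X_k=O(U)$, $\Delta_k\le X_k/|\delta_k|=O(\eta_k)$, and $L$ varies by $O(\log(1/|\delta_k|))$ over the step. Each ratio in (3) is therefore $(p_k+O(\eta_k))/|\delta_k|$. This gives (4), since $b_k=\log(u_{k+1}/u_k)/(u_{k+1}-u_k)$. The estimate of $\varphi_k$ follows from $b_k\ge1/X_k$. ∎

If a receding step $k$ is followed by an approaching one, then $X_{k+1}=X_k$. In the opposite order, Lemma 1 gives

$$X_{k+1}=X_k|t_k|^{-J}\big(1+O(\eta_k+\eta_{k+1})\big).\tag{5}$$

### 3.2 The direction

Let $e_k=(1,-\delta_k)$. Put $\Theta_k=e_k^THe_k$, where $H$ is the matrix to which $\mathcal U_k$ is applied in forming $H_{k+1}$.

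**Lemma 2.** *Suppose that $\varphi_k>0$. Then $d_{k+1}$ is a positive multiple of $(\delta_{k+1},1)$, with*

$$t_k=\frac{1-Q_kh_k}{1+z_kh_k},\qquad h_k=\frac{\varphi_kb_k\Theta_k}{N_k}.\tag{6}$$

*For every symmetric $H$,*

$$e_{k+1}^T\,\mathcal U_k(H)\,e_{k+1}=\sigma_k+\pi_k\,e_k^THe_k,\qquad \sigma_k=\frac{(\delta_k-\delta_{k+1})^2}{N_k},\quad\pi_k=\frac1{(1+z_kh_k)^2}.\tag{7}$$

*For BFGS,*

$$b_k\Theta_{k+1}=(1-t_k)\,\frac{z_kh_k+1/\varphi_k}{z_kh_k+1}.\tag{8}$$

*Proof.* Omit the index $k$, and let $d=(\delta,1)$ and $n=(Q,-b\delta)$. Then $I-sy^T/s^Ty=ne^T/N$, so

$$\mathcal U(H)=\frac{dd^T}{N}+\frac{e^THe}{N^2}\,nn^T.$$

It follows that

$$d_{k+1}=\frac{p_{k+1}+L_{k+1}\delta}{N}\,\big(\delta(1-Qh),\,1+zh\big),$$

which proves (6). Identity (7) follows from $e_{k+1}^Td=\delta-\delta_{k+1}$ and $e_{k+1}^Tn=Q+zt=N/(1+zh)$. Substituting $1-t=hN/(1+zh)$ in (7) gives (8). ∎

For L-BFGS, we have $\gamma_k=N_k/(Q_k^2+b_kz_k)$. Set $S_0=0$ and $S_{j+1}=\sigma_j+\pi_jS_j$, and suppose that all $|\delta_j|\le1$. By (7), the matrix $H$ to which $\mathcal U_j$ is applied in forming $H_{k+1}$ satisfies

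$$e_j^THe_j\le S_j+2\gamma_k.\tag{9}$$

Moreover, $\Theta_k\ge\sigma_{k-1}$ when $\nu\ge2$ and $k\ge1$.

## 4 Nonconvergence results

### 4.1 The BFGS algorithm

**Theorem 1.** *Let $F(u,v)=u\log u+v^2/2$, $M=I$ and $J\ge1$. For every sufficiently large $R$, there is a starting point with second coordinate $-2R$ from which BFGS with $J$ subiterations converges to a point $(0,v_\infty)$ with $v_\infty\le-R$. The minimizer of $F$ is $(1/e,0)$.*

*Proof.* The trajectory consists of cycles. In each of them, two approaching steps bring the iterate much closer to the boundary. An oscillation then grows until the initial configuration reappears on a smaller scale. The starting point is found by the usual nested interval argument.

**Rescaling.** Write the original variables as $(R^2u,Rv)$ and divide $F$ by $R^2$. The update and the majorant commute with this change. We obtain (2) with

$$c=2\log R,\quad f=v^2/2,\quad H_0=\operatorname{diag}(R^{-2},1),\quad M=\operatorname{diag}(R^2,1),\quad v_0=-2.$$

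Thus $Q_j=1$. Let $r_j=b_{j+1}/b_j$. Whenever Lemma 1 applies to steps $j$ and $j+1$, (6) and (8) give

$$z_{j+1}=r_jt_j^2z_j,\qquad h_{j+1}=\frac{\chi_jr_j(1-t_j)}{1+z_{j+1}},\qquad 1-t_{j+1}=\frac{\chi_jr_j(1-t_j)}{1+z_{j+1}h_{j+1}},\tag{10}$$

where $\chi_j=1+O(\eta_j+\eta_{j+1})$. All these quantities are then continuous in $u_0$.

**The induction.** A continuous function *sweeps* $[a,a']$ on a compact interval if its image is $[a,a']$ and it takes the values $a,a'$ at the endpoints. Whenever the image contains $[a,a']$, this holds on a subinterval.

We construct nested compact intervals $I_i$ of values of $u_0$, and increasing indices $k_i$. On $I_i$, Lemmas 1 and 2 apply up to step $k=k_i$, and this step is receding. Moreover, with $\ell=\log(1/X_k)$,

$$z_k\text{ sweeps }[\tfrac12,2],\qquad h_k\ge\ell^2,\qquad 3(1.4)^i\log R\le\ell\le5K^i\log R,\tag{11}$$

where $K$ depends only on $J$.

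From $k_i$ to $k_{i+1}$ there will be $O(\sqrt\ell)$ steps, each satisfying

$$X_j\le e^{-\ell},\qquad\eta_j\le e^{-\ell/3}.\tag{12}$$

These bounds maintain the other hypotheses of Lemma 1. Indeed, they give $|\delta_j|\le1/R$, hence $m\le2$. For large $R$, they also give $\sum_j\Delta_j\le1$, hence $1\le p_j\le2$. Any $u_0\in\bigcap I_i$ therefore proves the theorem.

Below, $o(1)$ refers to $R\to\infty$, uniformly in $i$ and $u_0$. We write $B\approx B'$ for $B=B'e^{o(\ell)}$. Within a cycle, all $|\log u_j|$ and $|\log|\delta_j||$ will be $O(\ell)$, so the first factor of $\eta_j$ is $O(\ell)$.

**Initialization.** Let $R^{-2J-5}\le u_0\le R^{-2J-3}$. Then $\delta_0=L_0/(2R^2)=R^{-2+o(1)}$ is positive, and $\eta_0\le R^{-1+o(1)}$. By (4),

$$X_0=u_0R^{2J+o(1)},\qquad z_0=R^{-4+o(1)}/X_0.$$

Hence $z_0$ sweeps $[\frac12,2]$ on some subinterval $I_0$. There $X_0=R^{-4+o(1)}$, and $\Theta_0\ge R^{-2}$ gives $h_0\ge R^{2-o(1)}$. So (11) holds with $k_0=0$.

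**Stage 1: choosing the next slope.** Assume (11), and write $z=z_k$ and $X=X_k$. By (4), $\delta_k\approx X^{1/2}$ and $\eta_k\approx X^{1/2}$. By (6), $t_k=-1/z+O(\ell^{-2})$. Step $k+1$ is thus approaching, with $\eta_{k+1}\approx X^{1/2}$.

Let $\Lambda=\log(p_k/\delta_k)=(\frac12+o(1))\ell$. Formulas (4), (10) and (6) give in turn

$$r_k=1+\frac{\log z}{\Lambda}+O(\ell^{-2}),\qquad h_{k+1}=\frac{r_k(z+1)}{z+r_k}+O(\ell^{-2}),$$

$$t_{k+1}=-\frac{z^2\log z}{(z+1)^2\Lambda}+O(\ell^{-2}).$$

Put $w=u_{k+2}\approx X^{1+J/2}$. At the endpoint $z=\frac12$, we have $-\delta_{k+2}\approx X^{1/2}$, which exceeds $w^{1/2}$. At the endpoint $z=2$, we have $\delta_{k+2}>0$. We may therefore restrict to a subinterval on which

$$\delta_{k+2}=-w^{(1+\tau)/2},\qquad\tau\text{ sweeps }\Big[\frac1{2J+6},\frac3{20}\Big].$$

**Stage 2: three steps.** Step $k+2$ is approaching, with

$$\eta_{k+2}\approx w^{(1-\tau)/2},\qquad z_{k+2}\approx w^\tau,\qquad h_{k+2}\approx X/w\approx w^{-J/(J+2)}.$$

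Hence $A=-t_{k+2}\approx w^{-\tau}$. Since $2\tau\le\frac3{10}<\frac13\le\frac J{J+2}$, (6) yields

$$Az_{k+2}=1-\frac{1+A}{h_{k+2}}=1+o(1/A).$$

Step $k+3$ is receding. By (4) and (5),

$$\delta_{k+3}\approx\eta_{k+3}\approx w^{(1-\tau)/2},\qquad X_{k+3}\approx w^{1+J\tau},\qquad z_{k+3}\approx A^{J+1}.$$

Both $\chi_{k+2}-1$ and $1/z_{k+3}$ are $o(1/A)$. Thus, by (10),

$$h_{k+3}=\chi_{k+2}\,\frac{1+A}{A^2z_{k+2}}\,\frac{z_{k+3}}{1+z_{k+3}}=1+\frac{1+o(1)}{A},$$

and so $-t_{k+3}\approx A^{-J-2}$.

Step $q=k+4$ is approaching, with

$$|\delta_q|\approx w^{(1+(2J+3)\tau)/2},\qquad z_q\approx w^{(J+3)\tau},\qquad\frac{X_q}{|\delta_q|}\approx w^{(1-3\tau)/2}\le e^{-0.4\ell}.\tag{13}$$

Since $X_q=X_{k+3}$, (4) gives $r_{k+3}=\frac{1+(2J+3)\tau}{1-\tau}+o(1)$. By (10),

$$-t_q=\frac{(2J+4)\tau}{1-\tau}+o(1).$$

This is less than 1 at one endpoint and greater than $1.05$ at the other.

Write $\lambda_j=\log|t_j|$. Restrict to a subinterval on which $\lambda_q\ge e^{-\sqrt\ell}$, with equality at one endpoint (the *slow* one) and $\lambda_q\ge\log1.05$ at the other (the *fast* one).

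**Stage 3: growth of the oscillation.** Call step $j\ge q$ *regular* if $z_jh_j\le1/\ell$. Step $q$ is regular. We claim that, along consecutive regular steps starting from $q$, we have $t_j<-1$ and

$$\frac{\lambda_{j+1}}{\lambda_j}\in[1.9,\,2J+2]\ \text{ if }\delta_j<0,\qquad\frac{\lambda_{j+1}}{\lambda_j}\in[0.95,\,1.05]\ \text{ if }\delta_j>0.\tag{14}$$

Suppose that the claim holds on steps $q,\dots,j$. Then $\lambda_j\ge\lambda_q$ and $\lambda_q+\dots+\lambda_j=O(\lambda_j)$. On these steps $|\delta|$ increases, and $X$ does not increase, by (5). Regularity gives

$$|\delta_{j+1}|\le h_j|\delta_j|\le\frac1{b_j|\delta_j|}\le\frac{X_j}{|\delta_j|}\le\frac{X_q}{|\delta_q|}.$$

In particular $\lambda_q+\dots+\lambda_j=O(\ell)$. The quantity $U$ of step $j+1$ is $O(X_j)$. By (13), Lemma 1 applies to that step, and (12) holds.

Let $J_j=J$ if $\delta_j<0$, and $J_j=0$ otherwise. We have $e^{-\ell/3}=o(\lambda_j)$, and the logarithms in (4) are at least $\ell/3$. Hence (4) and (5) give

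$$\log r_j=(J_j+o(1))\lambda_j.$$

It follows from (10) that

$$z_{j+1}\le z_qe^{O(\lambda_j)},\qquad z_{j+1}h_{j+1}\le3z_qe^{O(\lambda_j)}.\tag{15}$$

If step $j+1$ is regular, then $z_{j+1}h_{j+1}=o(\lambda_j)$. This follows from (13) and (15) when $\lambda_j\le1$, and from regularity otherwise. The last identity in (10) now reads

$$\log(1-t_{j+1})=\log(1+e^{\lambda_j})+(J_j+o(1))\lambda_j.$$

The derivative of $\log(1+e^\lambda)$ lies in $[\frac12,1]$ for $\lambda\ge0$. This proves the claim for step $j+1$.

**Stage 4: closing the cycle.** By (14) and $\lambda_j=O(\ell)$, the run of regular steps has length $O(\sqrt\ell)$ everywhere, and $O(\log\ell)$ at the fast endpoint. By (15), it continues as long as $\lambda_j\le1$. At the slow endpoint, this takes at least a positive multiple of $\sqrt\ell$ steps.

Although $\ell$ depends on $u_0$, (11) gives $\max\log\ell=o(\min\sqrt\ell)$ on $I_i$. We can thus choose $n>q$, with $n-q$ odd, such that the inequalities

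$$z_jh_j<1/\ell\quad(q\le j<n),\qquad z_n<2\tag{16}$$

hold at the slow endpoint, while the regular run stops before step $n-1$ at the fast one.

Move from the slow endpoint to the first value of $u_0$ at which (16) fails. Stage 3 shows, successively in $j$, that the quantities in (16) are defined and continuous there. So the weak inequalities hold, and one of them is an equality.

Suppose that $z_jh_j=1/\ell$ for some $j<n$. By (13)–(15), $\lambda_j\ge\kappa\ell$ for a constant $\kappa>0$. Then $|t_j|z_j=(1+o(1))/\ell$, and

$$z_{j+1}=r_jt_j^2z_j\ge e^{\kappa\ell/2}>2.$$

This is impossible: either $j+1=n$, or step $j+1$ is regular with $h_{j+1}>2$. Hence the equality is $z_n=2$.

At the slow endpoint $z_n=o(1)$, so $z_n$ sweeps $[\frac12,2]$ on a subinterval $I_{i+1}$, on which steps $q,\dots,n-1$ are regular. Step $n$ is receding. By (15), $\lambda_{n-1}$ is at least a positive multiple of $\ell$, so $h_n$ is exponentially large in $\ell$ by (10). Finally,

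$$e^{-K\ell}\le X_n\le w\le e^{-1.4\ell}$$

for a constant $K$ depending only on $J$. This is (11) for $k_{i+1}=n$. ∎

### 4.2 Limited memory versions

**Theorem 2.** *Let $J\ge1$, $\nu\ge1$ and $M=5I$. There are a criterion (2) with $\frac14\le f''\le5$ almost everywhere, and a starting point, such that L-BFGS with memory $\nu$ and $J$ subiterations converges to a point $(0,v_\infty)$ with $f'(v_\infty)\le-1$.*

*For $\nu=1$, one can take $f=v^2/2$ and any large $c$, and the failure occurs on an open set of starting points. For $\nu\ge2$, the function $f$ has countably many quadratic pieces and depends on $J$ and $\nu$.*

*Proof.* Here $o(1)$ refers to $\varepsilon\to0$. In both cases the steps will have an arbitrarily small total length, so that $1\le p_k\le2$ throughout.

**Memory one.** Suppose that

$$\delta_k=-\varepsilon,\qquad u_k<\varepsilon^2,\qquad|L_k|<\varepsilon^{-1/2}.\tag{17}$$

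Then $\eta_k=o(1)$, $\Delta_k<\varepsilon$, and $z_k\to\infty$ by (4). Since $\Theta_k=\gamma_k(1+\varepsilon^2)$, we get $z_kh_k=1+o(1)$ and $t_k=\frac12+o(1)$. Moreover,

$$u_{k+1}=O(\varepsilon^3),\qquad |L_{k+1}|\le|L_k|+O(\log(1/\varepsilon)).$$

So (17) holds at the next step, with $t_k\varepsilon$ in place of $\varepsilon$. For small $\bar\varepsilon$ and large $c$, it holds initially on the open set where $\frac32<p_0<2$ and $\bar\varepsilon/2<-L_0/p_0<\bar\varepsilon$.

**Memory $\nu\ge2$.** As in [5,6], the function is fitted to the trajectory. We set $f'(v_0)=-2$, $f''=Q_k$ on $(v_k,v_{k+1})$, and $f''=1$ elsewhere. The $Q_k$ can be chosen successively, since step $k$ does not use $f$ beyond $v_{k+1}$. We maintain, every third step,

$$\delta_k=-\varepsilon,\quad u_k=J\varepsilon^2\log\tfrac1\varepsilon,\quad|c|\le3\log\tfrac1\varepsilon,\quad\sigma_{k-1}\ge\varepsilon^{3/2},\quad S_k\le20\sigma_{k-1}.\tag{18}$$

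In each of the next three steps, (4) and (5) give $\eta=o(1)$, $b\sim\varepsilon^{-2}$ and $\gamma=O(\varepsilon^2)$.

*Step $k$.* Take $Q_k=1$. Then $z_k\to1$ and $h_k\ge\sigma_{k-1}/(3\varepsilon^2)\to\infty$. Hence

$$t_k\to-1,\qquad\sigma_k\sim2\varepsilon^2,\qquad\pi_k\to0,\qquad\pi_kS_k=O(\varepsilon^4/\sigma_{k-1})=o(\varepsilon^2).$$

*Step $k+1$.* Take $Q_{k+1}=5$. Then $z_{k+1}\to1$, and $\Theta_{k+1}\sim2\varepsilon^2$ by (7) and (9). Hence

$$h_{k+1}\to\tfrac13,\qquad t_{k+1}\to-\tfrac12,\qquad\sigma_{k+1}\sim\tfrac38\varepsilon^2,\qquad\pi_{k+1}\to\tfrac9{16}.$$

*Step $k+2$.* Let $Q=Q_{k+2}$ range over $[\frac14,1]$. Then $z_{k+2}\to\frac14$ and $\gamma_{k+2}\sim(1+4Q)\varepsilon^2$. By (7) and (9),

$$\frac{\Theta_{k+2}}{\varepsilon^2}\to\frac38+\frac9{16}\times\begin{cases}1+4Q,&\nu=2,\\2,&\nu\ge3.\end{cases}$$

In both cases, $t_{k+2}\to\frac17$ at $Q=\frac14$, and $t_{k+2}<0$ at $Q=1$.

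Let $\varepsilon'$ be the small root of $u_{k+3}=J\varepsilon'^2\log(1/\varepsilon')$. It is continuous in $Q$, and $\varepsilon'=O(\varepsilon^{1+J/2})$ by (4). The intermediate value theorem provides $Q$ such that $\delta_{k+3}=-\varepsilon'$. For this choice,

$$0.19\,\varepsilon^2\le\sigma_{k+2}\le0.51\,\varepsilon^2,\qquad S_{k+3}\le3\varepsilon^2.$$

Thus (18) holds at $k+3$ with $\varepsilon'$.

To start, take $u_0=\frac12J\varepsilon^2\log(1/\varepsilon)$ and choose $c$ so that $L_0=-\varepsilon$. Then $\delta_0=-\varepsilon/2$, $z_0\to\frac12$ and $h_0\to2$, so $t_0=\frac12-Q_0+o(1)$. The same argument gives $Q_0=\frac12+o(1)$ such that (18) holds at $k=1$ with $\varepsilon'$, since $S_1=\sigma_0\sim\varepsilon^2/4$.

Each cycle has length $O(\varepsilon\log(1/\varepsilon))$, and $\varepsilon'=o(\varepsilon)$. The total length is therefore as small as required, and $u_k\to0$. ∎

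### 4.3 Failure on an open set under the Wolfe conditions

In Theorems 1 and 2, the ratio $g_{k+1}^Td_k/g_k^Td_k$ tends to one, so the curvature condition

$$|\nabla F(x_k+\alpha d_k)^Td_k|\le c_2|g_k^Td_k|\tag{19}$$

eventually fails for every $c_2<1$. On a criterion that is only convex, enforcing (19) does not prevent jamming.

**Theorem 3.** *In (2), let $c=R$ and $M=I$, and let $f$ be the Huber function, equal to $v^2/2$ for $|v|\le R$ and to $R|v|-R^2/2$ otherwise. Fix either $J\ge1$, or $0<c_1<c_2<1$. Let the line search perform $J$ subiterations in the first case, and stop at the first subiterate satisfying (19) in the second.*

*If $R$ is large enough, then from every starting point with*

$$e^{-R}<u_0<e^{1-R},\qquad v_0<-R-1,$$

*BFGS and L-BFGS with any memory converge to a point $(0,v_\infty)$ with $v_\infty<-R$. In the second case, every step satisfies the strong Wolfe conditions with constants $c_1,c_2$.*

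*Proof.* In the first case, set $c_1=\frac12$. Constants may now depend on $c_1$ and $c_2$. Write $\varepsilon_k=-\delta_k$ and $T_k=u_k/\varepsilon_k$. We prove by induction that

$$0<\varepsilon_k\le2/R,\qquad R/2\le R-L_k\varepsilon_k\le2R,\qquad T_0+\dots+T_k\le1.\tag{20}$$

This holds for $k=0$, with $T_0\le Re^{1-R}$. Since $\Delta_j<T_j$, step $k$ stays in the region where $p=R$ and $Q=0$, and $ma\le2$ in (3).

**The stepsize.** By (3), a subiteration lowers the descent rate by at most $\varepsilon_k\log(1+2R/\varepsilon_k)=o(1)$. In the second case, it lowers the rate by at least $\varepsilon_k\log2$ until (19) holds, so the line search terminates. In both cases, the final rate is at least $c_1$ times the initial one. By convexity, this implies the first Wolfe condition.

The first subiteration alone ensures

$$G_k:=\log(u_k/u_{k+1})\ge\log\frac R{4\varepsilon_k}\ge\log\frac{R^2}8.$$

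Hence $L_{k+1}>0$ and $1\le\varphi_k\le2/c_1$. Also $G_k/u_k\le b_k\le2G_k/u_k$, which gives $b_k\ge32b_{k-1}$ for $k\ge1$.

**The direction.** With $Q=0$, the formulas of §3.2 become

$$t_k=\frac1{1+\varphi_kb_k\Theta_k},\qquad\sigma_k=\frac{(1-t_k)^2}{b_k},\qquad\pi_k=t_k^2,\qquad\gamma_k=\frac1{b_k}.$$

We have $b_k\Theta_k\ge1$, and thus $0<t_k\le\frac12$. This is immediate if $k=0$ or $\nu=1$. Otherwise it follows inductively from $\Theta_k\ge\sigma_{k-1}\ge1/(4b_{k-1})$. Since $0<L_{k+1}\varepsilon_k<R$, the first two parts of (20) hold at $k+1$.

Next, $\Theta_0\le2$, and $\Theta_k\le3/b_{k-1}$ for $k\ge1$. For BFGS this follows from (8), and for $\nu=1$ from $\Theta_k\le2\gamma_k$. For $\nu\ge2$, we have $S_1\le1/b_0$ and $t_k\le4b_{k-1}/b_k$. Hence $S_k\le2/b_{k-1}$ implies

$$S_{k+1}\le\frac1{b_k}+\frac{32b_{k-1}}{b_k^2}\le\frac2{b_k},$$

and (9) gives the bound.

**Summability.** Since $Ge^{-G}$ decreases for $G\ge1$,

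$$T_{k+1}=\frac{u_ke^{-G_k}(1+\varphi_kb_k\Theta_k)}{\varepsilon_k}=O\Big(\frac{\Theta_kG_ke^{-G_k}}{\varepsilon_k}\Big)=O\Big(\frac{\Theta_k}R\log\frac R{\varepsilon_k}\Big).$$

Thus $T_1=O(R^{-1}\log R)$. For $k\ge1$, we have $\Theta_k\le3u_{k-1}/G_{k-1}$ and

$$\log\frac R{\varepsilon_k}=\log\frac R{\varepsilon_{k-1}}+\log\frac1{t_{k-1}}=O\Big(G_{k-1}+\log\frac1{u_{k-1}}\Big).$$

Therefore $T_{k+1}=O(u_{k-1}\log(1/u_{k-1}))$. As $u_k\le e^{1-R}(8/R^2)^k$, the partial sums of the $T_k$ are $o(1)$, uniformly in $k$. This completes the induction. Finally, $u_k\to0$ and $v_\infty\le v_0+1<-R$. ∎

## 5 Conclusion

With an entropy barrier and a fixed number of MM subiterations, the convergence of BFGS and L-BFGS does not extend to level sets that reach the boundary. This is so for every $J$ and every memory length, for criteria of two variables that are strongly convex on their level sets. For convex criteria, the failure can occur on an open set and survive the strong Wolfe conditions.

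Two questions remain open here. The starting points of Theorem 1, and of Theorem 2 for $\nu\ge2$, are finely tuned, and we do not know whether BFGS can fail on a set of positive measure when $f$ is strongly convex. We also do not know whether enforcing (19) restores its convergence in that case.
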